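\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Lg}{\mathcal{L}(G)}
\newcommand{\Ts}{\mathcal{T}_{spec}}
\newcommand{\Cf}{\mathcal{C}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Dall}{\Delta^{all}}

\begin{document}

\title{\LARGE\bf Minimal Delay Feasible Sensor Activation in Discrete-Event
Systems: Polynomial Time for Transition-Based Policies, Polynomial Space
for Language-Based Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that switches sensors over a network must allow for delays in both
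its observations and its commands. For first-in-first-out channels with
bounded delays, Hou, Weng, and Li showed how to compute an inclusion-minimal
transition-based policy among the delay feasible ones that separate given
pairs of states. Their algorithm is exponential in the number of events the
channels can hold. In this paper, delay feasibility is reduced to ordinary
feasibility and a local restriction on when each sensor may be switched.
The same problem is then solved with $O(|Q|^3|\Sigma|^2)$ operations for a
plant with states $Q$ and events $\Sigma$, whatever the delay bounds.
We also remove the restriction to transition-based policies. A policy that
is minimal among all delay feasible language-based policies meeting the
specification can be implemented with at most $2^{|Q|+|\Sigma|}$ memory
states, and each of its commands can be computed in polynomial space.
For any fixed delay bounds whose sum is at least two, we show that computing
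the commands of such a policy is PSPACE-hard, and that $2^{|Q|-O(1)}$ memory
states may be necessary with four sensors. Finally, the decentralized
transition-based problem is solved in polynomial time for any fixed number
of agents.
\end{abstract}

\begin{IEEEkeywords}
Discrete-event systems, sensor activation, communication delays,
computational complexity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{E}{very} active sensor consumes energy and bandwidth. An agent
that monitors a discrete-event system (DES) should therefore follow a sensor
activation policy (SAP) that gathers only the information its task requires;
see \cite{SR16} for a survey. When there are no delays, two solution domains
are well understood. In the transition-based domain, the command depends on
the plant state, and the authors in \cite{WLLG10} computed a minimal SAP in
polynomial time. In the larger language-based domain, the command may depend
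on the whole history. It was treated by games on state estimates in
\cite{CT08,DL14,YL19}, and by online algorithms with polynomial work per
observation in \cite{WLLG09,W16}. Language-based minimization for
decentralized agents was studied in \cite{YL18}.

If the agent is connected to the plant by a network, it learns of events
late, and its commands take effect late. A common response is to enlarge the
state with information about the delays. The supervisors in \cite{Liu22} use
past control decisions in their state estimates. The recent synthesis of
SAPs for opacity in \cite{WBYY26}, where observations but not commands are
delayed, attaches delay counters to the estimates.

The work closest to ours is that of Hou, Weng, and Li \cite{HWL23}. They
model both channels by queues in a \emph{communication automaton}, and call
an SAP \emph{delay feasible} if it is implementable and its effect does not
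depend on the actual delays. Their main result \cite[Theorem~2]{HWL23} is an
algorithm for a minimal delay feasible transition-based SAP that separates
given pairs of states. The complexity they state is
\[
O\big(|Q|^4\,|\Sigma|^{2(N+M)}\,N_c^{N}N_o^{M}\big),
\]
where $N_o$ and $N_c$ bound the observation and control delays, and $N$ and
$M$ are the maximum queue lengths. The exponential growth is inherent in the
construction: for a single state with unit-time self-loops, there are already
at least $|\Sigma|^{N_o}$ queue contents. We know of no later improvement,
and of no method for language-based minimization under both kinds of delay.

In this paper, we keep the model and the definitions of \cite{HWL23}. In
particular, only delay feasible SAPs are compared, and minimality is with
respect to inclusion. We prove the following.
\begin{enumerate}
\item The problem of \cite{HWL23} can be solved with $O(|Q|^3|\Sigma|^2)$
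operations, independently of the delay bounds (Theorem~\ref{th:trans}).
\item Minimality can be attained in the whole language-based domain with at
most $2^{|Q|+|\Sigma_o|}$ memory states, where $\Sigma_o$ is the set of
sensors. One such SAP can be run online in polynomial space
(Theorem~\ref{th:lang}).
\item For any fixed bounds with $N_o+N_c\ge2$, computing the commands of a
minimal language-based SAP is PSPACE-hard, and the memory bound is attained
up to a constant factor with four sensors (Theorem~\ref{th:lower}).
\item The decentralized transition-based problem of \cite{HWL23}, for which
no test of the specification was given there, is solvable in polynomial time
for a fixed number of agents. Minimal language-based solutions with finite
memory are also computable (Theorem~\ref{th:dec}).
\end{enumerate}
Thus delays leave the transition-based problem polynomial, while they make
the online language-based problem PSPACE-hard.

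All four results rest on one observation. If an event can occur soon after
the plant enters a state, then the sensor for that event must not be switched
on entering the state. We show that this restriction captures the entire
effect of the channels on feasibility, so the queues need not be represented.
Greedy deletion from a maximum feasible subpolicy is taken from
\cite{WLLG10,HWL23}, and greedy selection in a game on estimates from
\cite{DL14,YL19}. The new ingredients are the switching restriction, the
resulting polynomial-space solution of the game, and the lower bounds.

Section II recalls the model, and Section III characterizes delay
feasibility. Section IV contains the algorithms and the lower bounds.
Sections V and VI treat fault diagnosis and decentralized agents,
respectively. Section VII closes the paper. Proofs are collected in the
Appendix.

\section{Preliminaries}

\subsection{System Model}

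The plant is an accessible deterministic finite automaton
$G=(Q,\Sigma,\delta,q_0)$ with language $\Lg$. We write $\delta(s)$ for
$\delta(q_0,s)$, and $\delta(Z,e)$ for the set of $e$-successors of the states
in $Z\subseteq Q$. The events in $\Sigma_o\subseteq\Sigma$ have sensors, and
$\Sigma_{uo}=\Sigma\setminus\Sigma_o$. For a string $s$, its prefix of length
$i$ is $s^i$, and its prefix of length $\max\{0,|s|-i\}$ is $s_{-i}$.

Each transition has a minimum occurring time $t(q,\sigma)$, and $t(q,s)$ is
the sum of these times along $s$ from $q$. The times and the delay bounds
$N_o,N_c$ are nonnegative integers, which may be given in binary. An addition
or comparison of integers counts as one operation. Only integers of
polynomial bit length arise, so polynomially many operations take polynomial
time.

\subsection{Sensor Activation}

An SAP is a map $\Omega:\Lg\to2^{\Sigma_o}$, whose values we call
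\emph{commands}. Its information mapping is given by
$\theta^\Omega(\varepsilon)=\varepsilon$ and
\[
\theta^\Omega(s\sigma)=
\begin{cases}
\theta^\Omega(s)\sigma&\text{if }\sigma\in\Omega(s),\\
\theta^\Omega(s)&\text{otherwise.}
\end{cases}
\]
SAPs are ordered by pointwise inclusion. A set
$\Delta\subseteq Q\times\Sigma_o$ defines the \emph{transition-based} SAP
$s\mapsto\{\sigma:(\delta(s),\sigma)\in\Delta\}$. Since $G$ is accessible,
inclusion of such sets agrees with inclusion of SAPs. Let
$\Dall=Q\times\Sigma_o$.

To describe the network, let $h(\sigma)$ stand for the arrival of $\sigma$ at
the agent, and $g(\sigma)$ for the execution of the command issued on that
arrival. For a string $\mu$ of plant events, $h$-events, and $g$-events, let
$\psi(\mu)$ be its subsequence of plant events.

\begin{definition}[Run]\label{def:run}
A string $\mu$ with $\psi(\mu)=\sigma_1\cdots\sigma_m\in\Lg$ is a run if the
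following hold.
\begin{enumerate}
\item Its $h$-events are $h(\sigma_1),\dots,h(\sigma_l)$ and its $g$-events
are $g(\sigma_1),\dots,g(\sigma_j)$, in this order, with $j\le l\le m$.
The $i$th $h$-event follows the $i$th plant event, and the $i$th $g$-event
follows the $i$th $h$-event.
\item For $i\le m$, the plant events strictly between the $i$th plant event
and the $i$th $h$-event have total time at most $N_o$.
\item For $i\le l$, the plant events between the $i$th $h$-event and the
$i$th $g$-event have total time at most $N_c$.
\end{enumerate}
In 2) and 3), a missing right endpoint is replaced by the end of $\mu$.
We put $\kappa(\mu)=\sigma_1\cdots\sigma_j$.
\end{definition}

The totals in 2) and 3) are the counters kept in the two queues of
\cite[Section III]{HWL23}. Hence the runs form exactly the language of the
communication automaton.\footnote{Every new event is appended to the
observation queue, as in the explanation and Example~2 of \cite{HWL23}.
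The displayed update formula there omits this for a nonempty queue.}
The command in force after $\mu$ is $\Omega(\kappa(\mu))$. Accordingly,
$P_\Omega(\varepsilon)=\varepsilon$, and $P_\Omega(\mu\sigma)$ equals
$P_\Omega(\mu)\sigma$ if $\sigma\in\Omega(\kappa(\mu))$ and $P_\Omega(\mu)$
otherwise.

\begin{definition}[Delay feasibility \cite{HWL23}]
An SAP $\Omega$ is delay feasible if
\begin{itemize}
\item[C1:] $\sigma\in\Omega(\psi(\mu))\Leftrightarrow
\sigma\in\Omega(\kappa(\mu))$ for all runs $\mu\sigma$ with $\sigma\in\Sigma$;
\item[C2:] $\Omega(\psi(\mu))=\Omega(\psi(\mu'))$ for all runs $\mu,\mu'$ with
$P_\Omega(\mu)=P_\Omega(\mu')$.
\end{itemize}
\end{definition}

\begin{example}\label{ex:1}
Let $G$ be the cycle
$0\xrightarrow{a}1\xrightarrow{b}2\xrightarrow{c}3\xrightarrow{a}0$, with
$q_0=0$ and $\Sigma_o=\{a,b,c\}$. Event $a$ takes three units of time, and
$b$ and $c$ take one. Without delays, the SAP $\{(0,a),(1,c),(2,c),(3,a)\}$
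separates states $2$ and $3$. For $N_o=0$ and $N_c=2$, it violates C1: in the
run $a\,h(a)\,b\,h(b)\,c$, the command that activates $c$ has not arrived
when $c$ occurs.
\end{example}

\section{Sensor Activation for Networked DESs}

In this section, we replace the runs by a set of sensors attached to each
plant state.

\subsection{Locked Sensors}

\begin{definition}[Locked sensor]
A string $w$ defined at $y\in Q$ is \emph{short} at $y$ if $w=uv$ for some
possibly empty $u,v$ with
\[
t(y,u)\le N_o,\qquad t(\delta(y,u),v)\le N_c .
\]
A sensor $\sigma\in\Sigma_o$ is \emph{locked} at $y$ if some string that ends
with $\sigma$ is short at $y$. The set of these sensors is $\Lambda(y)$, and
$\Lambda(Z)=\bigcup_{y\in Z}\Lambda(y)$.
\end{definition}

Since times are nonnegative, every suffix of a short string is short at the
state where that suffix starts. Short strings determine which old commands
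can still be in force.

\begin{lemma}\label{lem:run}
Let $s=\sigma_1\cdots\sigma_m$, $s\sigma\in\Lg$, and $0\le j<m$. There is a
run $\mu\sigma$ with $\psi(\mu)=s$ and $\kappa(\mu)=s^j$ if and only if
$\sigma_{j+2}\cdots\sigma_m\sigma$ is short at $\delta(s^{j+1})$.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

\begin{proposition}\label{pr:lock}
All the sets $\Lambda(y)$ can be computed with $O(|Q|^2|\Sigma|)$ operations.
\end{proposition}
\begin{proof}See Appendix B.\end{proof}

\subsection{Delay Feasibility}

The next theorem applies to every SAP, transition-based or not.

\begin{theorem}\label{th:char}
An SAP $\Omega$ is delay feasible if and only if
\begin{itemize}
\item[F1:] for all $se\in\Lg$ with $e\in\Sigma$,
\[\Omega(se)\cap\Lambda(\delta(se))=\Omega(s)\cap\Lambda(\delta(se));\]
\item[F2:] $\Omega(s)=\Omega(s')$ for all $s,s'\in\Lg$ with
$\theta^\Omega(s)=\theta^\Omega(s')$.
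\end{itemize}
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

Condition F2 is the usual feasibility condition for systems without delays.
Condition F1 forbids switching a sensor, in either direction, on entering a
state at which it is locked.

\begin{example}
In Example~\ref{ex:1}, $\Lambda(1)=\{b,c\}$, $\Lambda(2)=\{c\}$, and
$\Lambda(0)=\Lambda(3)=\emptyset$. The SAP given there fails because it
switches $c$ on when the plant enters state $1$.
\end{example}

The elements of $\theta^\Omega(\Lg)$ are the \emph{observations} of $\Omega$.
Under F2, we can write $\Omega(s)=\omega(\theta^\Omega(s))$ for a \emph{rule}
$\omega$ that maps observations to commands. Conversely, by recursion on $s$,
every rule defines an SAP satisfying F2. An automaton \emph{implements}
$\Omega$ if it is deterministic, reads observations $\alpha$, and its state
determines $\omega(\alpha)$.

We also use the following known monotonicity property \cite{WLLG10,HWL23}.
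A proof is included for completeness.

\begin{lemma}\label{lem:mono}
If $\Omega'\subseteq\Omega$ and $\Omega'$ satisfies F2, then
$\theta^\Omega(s)=\theta^\Omega(s')$ implies
$\theta^{\Omega'}(s)=\theta^{\Omega'}(s')$.
\end{lemma}
\begin{proof}See Appendix D.\end{proof}

\section{Minimal Sensor Activation Policy}

We first state the two minimization problems. We then solve each of them and
prove lower bounds for the second.

\subsection{Problem Formulation}

A specification is a set $\Ts\subseteq Q\times Q$. As in \cite{HWL23}, let
\[
\Theta_\Omega(s)=\{\theta^\Omega(s_{-i}):0\le i\le N_o\}.
\]
The SAP $\Omega$ \emph{satisfies} $\Ts$ if
$\Theta_\Omega(s)\cap\Theta_\Omega(s')=\emptyset$ whenever
$(\delta(s),\delta(s'))\in\Ts$. It is \emph{valid} if it is delay feasible
and satisfies $\Ts$. We assume that $\Dall$ is valid. Otherwise, by
Lemma~\ref{lem:mono}, no SAP is valid.

\begin{problem}[{\cite[Problem 1]{HWL23}}]\label{pb:trans}
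Find a valid transition-based SAP $\Delta^*$ such that no transition-based
$\Delta\subsetneq\Delta^*$ is valid.
\end{problem}

\begin{problem}\label{pb:lang}
Find a valid SAP $\Omega^*$ such that no SAP $\Omega\subsetneq\Omega^*$ is
valid.
\end{problem}

The SAPs competing with $\Omega^*$ in Problem~\ref{pb:lang} may use infinite
memory. Let $R(q)$ be the set of states reachable from $q$ in at most $N_o$
transitions, and define
\begin{align*}
B&=\{(p,q):(R(p)\times R(q))\cap\Ts\ne\emptyset\},\\
\Cf(\Omega)&=\{(\delta(s),\delta(s')):\theta^\Omega(s)=\theta^\Omega(s')\}.
\end{align*}
The first assertion below is essentially \cite[Proposition~7]{HWL23}.

\begin{proposition}\label{pr:B}
An SAP $\Omega$ satisfies $\Ts$ if and only if $\Cf(\Omega)\cap B=\emptyset$.
The set $B$ can be computed with $O(|Q|^2|\Sigma|)$ operations.
\end{proposition}
\begin{proof}See Appendix E.\end{proof}

\begin{remark}
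The mapping $\Theta_\Omega$ of \cite{HWL23} counts the observation delay in
events, whereas runs count it in time. If time is preferred in both places,
$R(q)$ is defined by $t(q,s)\le N_o$, and $B$ is found by shortest paths.
The algorithms of this section use the specification only through $B$, so
they need no other change.
\end{remark}

\subsection{Checking Delay Feasibility}

We compute together a set $O\subseteq Q\times\Sigma$ of deactivated pairs and
a set $C\subseteq Q\times Q$ of confusable pairs. Call $(O,C)$ \emph{closed}
if the following hold, where a conclusion that involves an undefined
transition is omitted.
\begin{itemize}
\item[R0:] $Q\times\Sigma_{uo}\subseteq O$ and $(q_0,q_0)\in C$.
\item[R1:] If $(p,q)\in C$, then $(q,p)\in C$, and
$(\delta(p,\sigma),\delta(q,\sigma))\in C$ for all $\sigma\in\Sigma$.
\item[R2:] If $(p,q)\in C$ and $(p,\sigma)\in O$, then $(q,\sigma)\in O$ and
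$(\delta(p,\sigma),q)\in C$.
\item[R3:] If $y=\delta(p,e)$ for some $e$ and $\sigma\in\Lambda(y)$, then
$(p,\sigma)\in O\Leftrightarrow(y,\sigma)\in O$.
\end{itemize}
Rules R0--R2 combine the state-pair computation of \cite{WLL07} with
feasibility, and R3 expresses F1. An intersection of closed pairs is closed.
Hence, for $X\subseteq Q\times\Sigma$, there is a least closed pair
$\cl(X)=(O,C)$ with $X\subseteq O$.

\begin{proposition}\label{pr:cl}
Let $\cl(X)=(O,C)$ and $\Delta=(Q\times\Sigma)\setminus O$. Then $\Delta$ is
the greatest delay feasible transition-based SAP disjoint from $X$, and
$\Cf(\Delta)=C$. Moreover, $\cl(X)$ can be computed with $O(|Q|^2|\Sigma|)$
operations.
\end{proposition}
\begin{proof}See Appendix F.\end{proof}

In particular, a transition-based SAP is delay feasible exactly when closing
its complement adds nothing to that complement.

\subsection{Transition-Based Solutions}

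Algorithm~\ref{alg:trans} tries to deactivate each pair once. It keeps the
closure from one trial to the next.

\begin{algorithm}
\caption{\textsc{Transition-based minimization}}\label{alg:trans}
\KwIn{$G$, $t$, $N_o$, $N_c$, and $\Ts$}
\KwOut{$\Delta^*$}
Compute $\Lambda$ and $B$, and set $(O,C)\leftarrow\cl(\emptyset)$\;
\ForEach{$x\in Q\times\Sigma_o$}{
 \If{$x\notin O$}{
  $(O',C')\leftarrow\cl(O\cup\{x\})$\;
  \lIf{$C'\cap B=\emptyset$}{$(O,C)\leftarrow(O',C')$}
 }
}
\Return $\Delta^*\leftarrow(Q\times\Sigma)\setminus O$\;
\end{algorithm}

\begin{theorem}\label{th:trans}
Algorithm~\ref{alg:trans} solves Problem~\ref{pb:trans}. It can be
implemented with
\[
O\big((1+|\Delta^*|)\,|Q|^2|\Sigma|\big)\subseteq O\big(|Q|^3|\Sigma|^2\big)
\]
operations, for all delay bounds and occurring times.
\end{theorem}
\begin{proof}See Appendix G.\end{proof}

\begin{example}
Continue Example~\ref{ex:1} with $\Ts=\{(2,3)\}$. The SAP
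$\Delta^*=\{(0,c),(1,c),(2,c),(3,a)\}$ is valid, so the other eight pairs are
all deactivated if they are tried first. Now try $(3,a)$. Rules R1 and R2
give $(3,0)\in C'$ and then $(0,c)\in O'$. Rule R3 adds $(1,c)$ and $(2,c)$
to $O'$, which puts $(2,3)$ in $C'$. The trial is rejected. The remaining
three trials are rejected by the last two steps of this argument, and
$\Delta^*$ is returned.
\end{example}

\subsection{Language-Based Solutions}

For $Z\subseteq Q$ and a command $\gamma$, let $U_\gamma(Z)$ be the set of
states reachable from $Z$ by strings over $\Sigma\setminus\gamma$. A
\emph{node} is a pair $(E,\gamma)$ with $\emptyset\ne E=U_\gamma(E)$. It is
\emph{safe} if $(E\times E)\cap B=\emptyset$. The \emph{initial} nodes are
the pairs $(U_\gamma(\{q_0\}),\gamma)$.

An event $e$ is \emph{enabled} at $(E,\gamma)$ if $e\in\gamma$ and
$Z=\delta(E,e)\ne\emptyset$. In that case, the \emph{$e$-successors} of
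$(E,\gamma)$ are the nodes
\begin{equation}\label{eq:succ}
(U_{\gamma'}(Z),\gamma')\quad\text{with}\quad
\gamma'\cap\Lambda(Z)=\gamma\cap\Lambda(Z).
\end{equation}
For an SAP with rule $\omega$ and an observation $\alpha$, let
$E(\alpha)=\{\delta(s):\theta^\Omega(s)=\alpha\}$ be the \emph{estimate},
and let $\nu(\alpha)=(E(\alpha),\omega(\alpha))$.

\begin{lemma}\label{lem:node}
Let $\Omega$ satisfy F2. Then $\nu(\varepsilon)$ is an initial node, and for
an observation $\alpha$, the string $\alpha e$ is an observation exactly when
$e$ is enabled at $\nu(\alpha)$. The SAP is valid if and only if every
$\nu(\alpha)$ is safe and every $\nu(\alpha e)$ is an $e$-successor of
$\nu(\alpha)$.
\end{lemma}
\begin{proof}See Appendix H.\end{proof}

Fix a valid transition-based SAP $\Delta$ as an upper bound, for example
$\Dall$ or the output of Algorithm~\ref{alg:trans}. Call a set of safe nodes
\emph{invariant} if each member has, for every enabled $e$, an $e$-successor
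in the set. Let $W_\Delta$ be the greatest invariant set whose members
$(E,\gamma)$ all satisfy $E\times\gamma\subseteq\Delta$. It exists because a
union of invariant sets is invariant.

\begin{algorithm}
\caption{\textsc{Language-based minimization}}\label{alg:lang}
\KwIn{An instance and a valid transition-based $\Delta$}
\KwOut{An automaton implementing $\Omega^*$}
Compute $W_\Delta$\;
Among the initial nodes in $W_\Delta$, choose one whose command is minimal\;
For every $\nu\in W_\Delta$ and every $e$ enabled at $\nu$, choose among the
$e$-successors in $W_\Delta$ one whose command is minimal\;
\Return the automaton given by these choices, which issues $\gamma$ at
$(E,\gamma)$\;
\end{algorithm}

The set $W_\Delta$ is the solution of a game of exponential size. For
$\Delta=\Dall$, the game can be avoided. The \emph{eager} $e$-successor is
the node in \eqref{eq:succ} with
\[
\gamma'=\gamma\cup(\Sigma_o\setminus\Lambda(Z)),
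\]
which activates every sensor that is not locked. Write $W=W_{\Dall}$.

\begin{lemma}\label{lem:eager}
\begin{enumerate}
\item If $(E,\gamma)\in W$ and $(F,\eta)$ is a node with $F\subseteq E$ and
$\eta\supseteq\gamma$, then $(F,\eta)\in W$.
\item A node is in $W$ if and only if all the nodes reachable from it by zero
or more eager steps are safe.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix I.\end{proof}

\begin{theorem}\label{th:lang}
\begin{enumerate}
\item For every valid transition-based $\Delta$, Algorithm~\ref{alg:lang}
returns a solution $\Omega^*\subseteq\Delta$ of Problem~\ref{pb:lang}. The
automaton has at most $2^{|Q|+|\Sigma_o|}$ states and is computed with
$2^{O(|Q|+|\Sigma|)}$ operations, for all delay bounds.
\item For $\Delta=\Dall$, the choices can be made so that the initial node
and each update are computable in polynomial space, without constructing the
automaton.
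\item If, in addition, $N_o=N_c=0$ and all occurring times are positive, they
are computable in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix J.\end{proof}

Part 3) is the delay-free situation of \cite{WLLG09,W16}. We include it for
comparison with what follows.

\subsection{Lower Bounds}

A lower bound for Problem~\ref{pb:lang} has to hold for every minimal SAP.
We therefore construct instances that have a \emph{least} valid SAP, which is
then the only minimal one.

Fix $N_o,N_c$ with $N_o+N_c\ge2$. Let $\Pi$ be a finite alphabet, and let $A$
be a deterministic automaton over $\Pi\cup\{\lambda\}$ with initial state
$p_0$. Choose a set $J$ of its states and a state $f\in J$, such that
$p_0\notin J$ and no $\lambda$-transition enters $J$. For $w\in\Pi^*$, let
$A(w)$ be the set of states reached by strings that become $w$ when
$\lambda$ is erased.

The plant $G_A$ has $\Sigma_o=\Pi\cup\{c,z\}$ and
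$\Sigma_{uo}=\{\lambda,\tau\}$. It is the accessible part of the automaton
obtained from $A$ by adding new states, including the initial state $q_0$,
and the following transitions.
\begin{enumerate}
\item $q_0\xrightarrow{\lambda}p_0$ and $q_0\xrightarrow{\tau}n_0$.
\item $n_i\xrightarrow{a}n_{1-i}$ and $n_i\xrightarrow{c}n_2$, for $i=0,1$
and $a\in\Pi$.
\item $p\xrightarrow{c}k_1\xrightarrow{z}k_2$ for $p\in J\setminus\{f\}$, and
$f\xrightarrow{c}f_1\xrightarrow{z}f_2$.
\item From each $x\in\{n_0,n_1,n_2,f_1,f_2\}$, a path of $N_o$ transitions
labeled $\tau$ through new states. We call it the \emph{tail} of $x$, count
$x$ as one of its states, and denote its last state by $\hat x$.
\end{enumerate}
The transitions in 3) take one unit of time. All others take $N_o+N_c+1$
units. The specification is
\[
\Ts=\{(\hat n_0,\hat n_1),(\hat n_0,\hat n_2),(\hat n_1,\hat n_2),
(\hat f_1,\hat f_2)\}.
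\]

The states $n_i$ force the sensors in $\Pi\cup\{c\}$ to be active while $A$
is running. The states in $J$ lock $z$, and $f$ makes $z$ necessary. Let
$\sim$ be the equivalence on $\Pi^*$ generated by
\[
w\sim wa\quad\text{whenever }a\in\Pi\text{ and }A(wa)\cap J\ne\emptyset .
\]
Let $S$ be the union of the classes that contain a word $w$ with $f\in A(w)$.

\begin{lemma}\label{lem:gadget}
The SAP $\Dall$ is valid for $G_A$, and $G_A$ has a least valid SAP. Its rule
is given, for $w\in\Pi^*$, by
\begin{align*}
\omega^*(w)&=\begin{cases}\Pi\cup\{c,z\}&\text{if }w\in S,\\
\Pi\cup\{c\}&\text{otherwise,}\end{cases}\\
\omega^*(wc)&=\begin{cases}\{z\}&\text{if }w\in S,\ A(w)\cap J\ne\emptyset,\\
\emptyset&\text{otherwise,}\end{cases}
\end{align*}
and $\omega^*(wcz)=\emptyset$.
\end{lemma}
\begin{proof}See Appendix K.\end{proof}

\begin{theorem}\label{th:lower}
Fix $N_o,N_c$ with $N_o+N_c\ge2$. There are two families of instances,
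indexed by $m\ge3$, with positive occurring times and with event sets that do
not depend on $m$. Each instance has a least valid SAP $\Omega_m$, and the
following hold for a fixed sensor $z$.
\begin{enumerate}
\item In the first family, instance $m$ has $O(m)$ states and is computable
in time polynomial in $m$. Given $m$ in unary and a string $s$, deciding
whether $z\in\Omega_m(s)$ is PSPACE-complete. It is hard already for strings
whose observation has length $m$.
\item In the second family, there are four sensors and $m+O(1)$ states, and
every automaton implementing $\Omega_m$ has at least $2^m$ states. Moreover,
there is an infinite trajectory along which $\Omega_m$ never activates $z$,
while every valid transition-based SAP keeps $z$ active throughout.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix L.\end{proof}

\begin{remark}
By part 1), no algorithm can run a solution of Problem~\ref{pb:lang} on every
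instance in polynomial time per observation unless
$\mathrm{P}=\mathrm{PSPACE}$. The plant depends only on $m$, so unlimited
offline computation does not help either: polynomial-size circuits for the
commands would give $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. Part 2) matches
the bound $2^{|Q|+4}$ of Theorem~\ref{th:lang} up to a constant factor. It
also shows that a solution of Problem~\ref{pb:lang} can save unboundedly many
activations over every solution of Problem~\ref{pb:trans}.
\end{remark}

\section{Application}

\subsection{Delay $K$-Diagnosability}

Consider a live system with state set $X$ and $d$ fault types. It is delay
$K$-diagnosable under $\Omega$ if $\Theta_\Omega(s)\cap\Theta_\Omega(s')$ is
empty whenever $s$ contains a fault followed by at least $K$ events and $s'$
contains no fault of that type. By \cite[Proposition~8]{HWL23}, this is
equivalent to a specification $\Ts$ on a plant with the same language and at
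most $|X|(K+2)^d$ states, obtained by adding one counter per fault type.
Theorems~\ref{th:trans} and~\ref{th:lang} therefore give the following.

\begin{corollary}
Suppose that the system is delay $K$-diagnosable with all sensors active.
Among the delay feasible SAPs that ensure delay $K$-diagnosability, one that
is minimal in the transition-based domain of the refined plant can be
computed with $O(|X|^3(K+2)^{3d}|\Sigma|^2)$ operations. It contains a
finite-memory SAP that is minimal in the language-based domain.
\end{corollary}

\subsection{Illustrative Example}

The production line of \cite[Section V-B]{HWL23} has the normal cycle
\[
x_0\xrightarrow{a}x_1\xrightarrow{b}x_2\xrightarrow{c}x_3\xrightarrow{d}x_0
\]
and the faulty branch
$x_1\xrightarrow{f}x_4\xrightarrow{a}x_5\xrightarrow{f}x_4$. Only $f$ has no
sensor. Events $a$ and $c$ take three units of time, the others take one, and
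$N_o=N_c=2$.

No short string contains $a$ or $c$. Hence $\Lambda(x_1)=\{b\}$,
$\Lambda(x_3)=\{d\}$, and no other sensor is locked anywhere. By
Theorem~\ref{th:char}, the communication automaton of this system can be
replaced by two constraints: sensor $b$ is not switched on entering $x_1$,
and sensor $d$ is not switched on entering $x_3$.

\section{Extension}

We now consider the decentralized setting of \cite[Section VI]{HWL23}. There
are $r$ agents that do not communicate. Agent $i$ has sensors $\Sigma_{o,i}$,
delay bounds $N_{o,i}$ and $N_{c,i}$, and an SAP $\Omega_i$. Let $\theta_i$,
$\Theta_i$, $R_i$, $E_i$, and $\cl_i$ be the corresponding objects, and put
\[
D_i(s)=\{\delta(s'):\Theta_i(s)\cap\Theta_i(s')\ne\emptyset\}.
\]
A vector $(\Omega_1,\dots,\Omega_r)$ satisfies a specification
$\Ts'\subseteq Q^{r+1}$ if, for every $s\in\Lg$,
\[
\big(\{\delta(s)\}\times D_1(s)\times\cdots\times D_r(s)\big)\cap\Ts'
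=\emptyset .
\]
It is valid if, in addition, each $\Omega_i$ is delay feasible. Vectors are
ordered componentwise, and we assume that activating all sensors is valid.

The procedure in \cite[Theorem~3]{HWL23} relies on a test of $\Ts'$ that is
left unspecified. For the related property of delay coobservability, a test
polynomial in the values of the delay bounds is given in \cite{Hou21}. The
number of operations in our test does not depend on these bounds. For
language-based SAPs, we follow the person-by-person approach of \cite{YL18}.

\begin{theorem}\label{th:dec}
\begin{enumerate}
\item A vector that is minimal among the valid transition-based vectors can
be computed with $2^{O(r)}|Q|^{r+2}|\Sigma|^2$ operations, for all delay
bounds.
\item A vector of finite-memory SAPs that is minimal among all valid vectors
exists and can be computed.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix M.\end{proof}

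\begin{remark}
In part 2), the plant is enlarged each time an agent is processed. The memory
bound of Theorem~\ref{th:lang} applies to the enlarged plant, not to $G$.
\end{remark}

\section{Conclusion}

We have characterized delay feasibility by ordinary feasibility and a set of
locked sensors at each state. This gives a polynomial algorithm for the
transition-based problem of \cite{HWL23}, with an operation count that does
not depend on the delay bounds. It also gives minimal language-based SAPs
that have finite memory and can be run in polynomial space. For
$N_o+N_c\ge2$, running such SAPs is PSPACE-hard, and exponential memory can
be necessary. The lower bounds do not cover $N_o+N_c=1$. We have also not
determined how much memory minimal decentralized SAPs require.

\begin{thebibliography}{99}

\bibitem{SR16} D. Sears and K. Rudie, ``Minimal sensor activation and minimal
communication in discrete-event systems,'' \emph{Discrete Event Dyn. Syst.},
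vol. 26, no. 2, pp. 295--349, 2016.

\bibitem{WLLG10} W. Wang, S. Lafortune, F. Lin, and A. R. Girard,
``Minimization of dynamic sensor activation in discrete event systems for the
purpose of control,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 11,
2010.

\bibitem{CT08} F. Cassez and S. Tripakis, ``Fault diagnosis with static and
dynamic observers,'' \emph{Fundam. Inform.}, vol. 88, no. 4, pp. 497--540,
2008.

\bibitem{DL14} E. Dallal and S. Lafortune, ``On most permissive observers in
dynamic sensor activation problems,'' \emph{IEEE Trans. Autom. Control},
vol. 59, no. 4, pp. 966--981, 2014.

\bibitem{YL19} X. Yin and S. Lafortune, ``A general approach for optimizing
dynamic sensor activation for discrete event systems,'' \emph{Automatica},
vol. 105, pp. 376--383, 2019.

\bibitem{WLLG09} W. Wang, S. Lafortune, F. Lin, and A. R. Girard, ``An online
algorithm for minimal sensor activation in discrete event systems,'' in
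\emph{Proc. 48th IEEE Conf. Decision and Control}, 2009.

\bibitem{W16} W. Wang, ``Online minimization of sensor activation for
supervisory control,'' \emph{Automatica}, vol. 73, 2016.

\bibitem{YL18} X. Yin and S. Lafortune, ``Minimization of sensor activation
in decentralized discrete-event systems,'' \emph{IEEE Trans. Autom. Control},
vol. 63, no. 11, 2018.

\bibitem{Liu22} Z. Liu, X. Yin, S. Shu, F. Lin, and S. Li, ``Online
supervisory control of networked discrete event systems with control
delays,'' \emph{IEEE Trans. Autom. Control}, vol. 67, no. 5, pp. 2314--2329,
2022.

\bibitem{WBYY26} J. Wang, S. Baldi, W. Yu, and X. Yin, ``Enforcing opacity in
discrete event systems via delayed observations,'' arXiv:2608.06489, 2026.

\bibitem{HWL23} Y. Hou, C.-Y. Weng, and P. Li, ``Minimization of sensor
activation in discrete-event systems with control delays and observation
delays,'' arXiv:2303.15706, 2023.

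\bibitem{WLL07} W. Wang, S. Lafortune, and F. Lin, ``An algorithm for
calculating indistinguishable states and clusters in finite-state automata
with partially observable transitions,'' \emph{Syst. Control Lett.}, vol. 56,
2007.

\bibitem{Hou21} Y. Hou \emph{et al.}, ``A new approach for verification of
delay coobservability of discrete-event systems,'' arXiv:2110.00265, 2021.

\bibitem{DG84} W. F. Dowling and J. H. Gallier, ``Linear-time algorithms for
testing the satisfiability of propositional Horn formulae,'' \emph{J. Logic
Program.}, vol. 1, no. 3, pp. 267--284, 1984.

\bibitem{Sav70} W. J. Savitch, ``Relationships between nondeterministic and
deterministic tape complexities,'' \emph{J. Comput. Syst. Sci.}, vol. 4,
no. 2, pp. 177--192, 1970.

\bibitem{MS72} A. R. Meyer and L. J. Stockmeyer, ``The equivalence problem
for regular expressions with squaring requires exponential space,'' in
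\emph{Proc. 13th Symp. Switching and Automata Theory}, 1972, pp. 125--129.

\end{thebibliography}

\appendix

\subsection{Proof of Lemma \ref{lem:run}}

\begin{proof}
($\Rightarrow$) The run $\mu\sigma$ has no $(j+1)$st $g$-event. Split the
plant events after $\sigma_{j+1}$ as $uv$ at the $(j+1)$st $h$-event, taking
$v=\varepsilon$ if that event is absent. Conditions 2) and 3) of
Definition~\ref{def:run} bound the times of $u$ and $v$ by $N_o$ and $N_c$.

($\Leftarrow$) Let $uv$ be a split that shows shortness, with
$v=v_1\cdots v_l$. Extend $h$ to strings letter by letter, and consider
\begin{multline*}
\sigma_1h(\sigma_1)g(\sigma_1)\cdots\sigma_jh(\sigma_j)g(\sigma_j)\\
\cdot\,\sigma_{j+1}u\;h(\sigma_{j+1}u)\;v_1h(v_1)\cdots v_lh(v_l).
\end{multline*}
For each $i$, the plant events counted in condition 2) form a possibly empty
suffix of $u$, and those counted in condition 3) form a possibly empty suffix
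of $v$. So this string is a run. Its prefix ending with the last plant event
is the required run $\mu\sigma$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:lock}}

\begin{proof}
Let $d(y,x)$ be the least time of a string from $y$ to $x$, with $d(y,y)=0$.
For $\sigma\in\Sigma_o$, let $d_\sigma(y)$ be the minimum of
$d(y,x)+t(x,\sigma)$ over the states $x$ at which $\sigma$ is defined.
Distinguishing the cases $v=\varepsilon$ and $v\ne\varepsilon$, we see that
$\sigma\in\Lambda(y)$ if and only if
\[
d_\sigma(y)\le N_o\quad\text{or}\quad
\min_{x:\,d_\sigma(x)\le N_c}d(y,x)\le N_o .
\]
Keep only a fastest transition between each ordered pair of states. Each of
the two quantities is then obtained, for all $y$, by one run of Dijkstra's
algorithm on the reversed graph. This costs $O(|Q|^2)$ operations per sensor.
\end{proof}

\subsection{Proof of Theorem \ref{th:char}}

\begin{proof}
We first show that F1 implies C1. Let $\mu\sigma$ be a run with
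$\psi(\mu)=s=\sigma_1\cdots\sigma_m$ and $\kappa(\mu)=s^j$. We may assume that
$j<m$ and $\sigma\in\Sigma_o$. By Lemma~\ref{lem:run} and the suffix property,
$\sigma_{i+1}\cdots\sigma_m\sigma$ is short at $\delta(s^i)$ for all $i$ with
$j<i\le m$. Thus $\sigma\in\Lambda(\delta(s^i))$, and F1 gives
$\sigma\in\Omega(s^{i-1})\Leftrightarrow\sigma\in\Omega(s^i)$. Chaining these
equivalences gives C1.

Next assume C1. Let $se\in\Lg$ and $\sigma\in\Lambda(\delta(se))$, and let
$w\sigma$ be short at $\delta(se)$. Lemma~\ref{lem:run}, applied to $sew$ with
$j=|s|$, and C1 give
\[
\sigma\in\Omega(s)\Leftrightarrow\sigma\in\Omega(sew).
\]
We also have $\sigma\in\Omega(se)\Leftrightarrow\sigma\in\Omega(sew)$. This is
trivial if $w=\varepsilon$. Otherwise it follows from the suffix property,
Lemma~\ref{lem:run} with $j=|s|+1$, and C1. Hence F1 holds.

Finally, under C1, induction on $|\mu|$ gives
$P_\Omega(\mu)=\theta^\Omega(\psi(\mu))$. Every string of $\Lg$ equals
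$\psi(\mu)$ for the run in which all deliveries are immediate. Therefore,
under C1, conditions C2 and F2 are equivalent.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mono}}

\begin{proof}
Let $\omega'$ be the rule of $\Omega'$, extended arbitrarily to $\Sigma_o^*$.
Define $\chi(\varepsilon)=\varepsilon$, and let $\chi(\alpha\sigma)$ be
$\chi(\alpha)\sigma$ if $\sigma\in\omega'(\chi(\alpha))$ and $\chi(\alpha)$
otherwise. We show by induction that
$\theta^{\Omega'}(s)=\chi(\theta^\Omega(s))$, which proves the lemma.
Append an event $\sigma$ to $s$. If $\sigma\notin\Omega(s)$, then
$\sigma\notin\Omega'(s)$, and neither side changes. If $\sigma\in\Omega(s)$,
then each side is extended by $\sigma$ exactly when
$\sigma\in\omega'(\theta^{\Omega'}(s))$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:B}}

\begin{proof}
The sets $\Theta_\Omega(s)$ and $\Theta_\Omega(s')$ meet exactly when $s=uv$
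and $s'=u'v'$ with $|v|,|v'|\le N_o$ and
$\theta^\Omega(u)=\theta^\Omega(u')$. This gives the equivalence.

For each $q'$, run a backward breadth-first search of depth $N_o$ from
$\{p':(p',q')\in\Ts\}$. This yields the set $B_1$ of pairs $(p,q')$ such that
$R(p)\times\{q'\}$ meets $\Ts$. For each $p$, the same search from
$\{q':(p,q')\in B_1\}$ yields $\{q:(p,q)\in B\}$. There are $2|Q|$ searches,
and each costs $O(|Q||\Sigma|)$ operations.
\end{proof}

\subsection{Proof of Proposition \ref{pr:cl}}

\begin{proof}
We first record that
\begin{equation}\label{eq:closed}
\Delta'\text{ delay feasible}\ \Rightarrow\
\big((Q\times\Sigma)\setminus\Delta',\,\Cf(\Delta')\big)\text{ closed}.
\end{equation}
Rule R0 is clear. By F2, two strings with the same observation receive the
same command. Appending a common event therefore keeps their observations
equal, and appending a deactivated event to one of them does not change its
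observation. This gives R1 and R2. Rule R3 follows from F1 and the
accessibility of $G$.

Now let $(O,C)$ and $\Delta$ be as in the statement. We show that
$\theta^\Delta(s)=\theta^\Delta(s')$ implies $(\delta(s),\delta(s'))\in C$,
by induction on $|s|+|s'|$. If both strings are empty, use R0. If one of them
ends with an event that is not observed, remove that event, and use the
induction hypothesis, R2, and the symmetry in R1. Otherwise both strings end
with the same observed event. Remove it from both, and use the induction
hypothesis and R1.

Thus $\Cf(\Delta)\subseteq C$. Rule R2 and symmetry now give F2, and R3 gives
F1. So $\Delta$ is delay feasible. By \eqref{eq:closed} and the leastness of
$\cl(X)$, we get $C\subseteq\Cf(\Delta)$. If $\Delta'$ is delay feasible and
disjoint from $X$, the same argument gives
$O\subseteq(Q\times\Sigma)\setminus\Delta'$, that is,
$\Delta'\subseteq\Delta$.

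The closure is computed by forward propagation, as for Horn formulas
\cite{DG84}. Store $O$, $C$, $\Lambda$, and the adjacency relation of $G$ in
Boolean arrays. Each element added to $O$ or $C$ is queued once. When it is
dequeued, apply every rule instance that has it as a premise and whose other
premise, if any, is present. An element of $C$ needs one scan of $\Sigma$. An
element of $O$ needs one scan of $Q$ for R2 and one for R3. The total cost is
$O(|Q|^2\cdot|\Sigma|+|Q||\Sigma|\cdot|Q|)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:trans}}

\begin{proof}
By Proposition~\ref{pr:cl}, $\cl(\emptyset)$ corresponds to $\Dall$, which is
valid. By Propositions~\ref{pr:B} and~\ref{pr:cl}, the complement of $O$
remains valid after each accepted trial. Hence $\Delta^*$ is valid.

Suppose that a pair $x$ is rejected when the current set is $O$. We claim
that $x$ belongs to every valid transition-based SAP $\Delta'$ disjoint from
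$O$. Otherwise, $\Delta'$ is disjoint from $O\cup\{x\}$. Then
\eqref{eq:closed} gives $C'\subseteq\Cf(\Delta')$, and $\Cf(\Delta')$ meets
$B$, a contradiction.

Since $O$ only grows, the claim applies to every valid transition-based
$\Delta'\subseteq\Delta^*$. Every element of $\Delta^*$ was tried and
rejected, so $\Delta'=\Delta^*$. This proves minimality. Taking
$\Delta'=\Delta^*$ also shows that the rejected pairs are exactly the
elements of $\Delta^*$.

For the cost, start each trial from the current closed pair with only $x$ in
the queue. Record each new element, and check each new element of $C$ against
$B$. After a rejection, erase the recorded elements. The initial closure and
all accepted trials together process each element at most once, so they cost
$O(|Q|^2|\Sigma|)$. Each of the $|\Delta^*|$ rejected trials costs
$O(|Q|^2|\Sigma|)$. Propositions~\ref{pr:lock} and~\ref{pr:B} bound the
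preprocessing.
\end{proof}

\subsection{Proof of Lemma \ref{lem:node}}

\begin{proof}
The strings with observation $\varepsilon$ are those of $\Lg$ that contain no
event of $\omega(\varepsilon)$. The strings with observation $\alpha e$ are
those of the form $sew\in\Lg$, where $s$ has observation $\alpha$,
$e\in\omega(\alpha)$, and $w$ contains no event of $\omega(\alpha e)$. This
proves the first two assertions, together with
\begin{equation}\label{eq:est}
E(\alpha e)=U_{\omega(\alpha e)}(Z),\qquad Z=\delta(E(\alpha),e).
\end{equation}

If $e$ is not observed after $s$, then F2 gives $\Omega(se)=\Omega(s)$, and F1
holds for $se$. For an observation $\alpha e$, condition F1 holds for all
$se\in\Lg$ with $\theta^\Omega(s)=\alpha$ exactly when $\omega(\alpha e)$ and
$\omega(\alpha)$ agree on $\Lambda(y)$ for all $y\in Z$. This is
\eqref{eq:succ}. Finally,
$\Cf(\Omega)=\bigcup_\alpha E(\alpha)\times E(\alpha)$. The last assertion
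follows from Theorem~\ref{th:char} and Proposition~\ref{pr:B}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:eager}}

\begin{proof}
Let $W^+$ be the set of nodes $(F,\eta)$ for which some $(E,\gamma)\in W$ has
$F\subseteq E$ and $\gamma\subseteq\eta$. Then $W\subseteq W^+$, and all nodes
of $W^+$ are safe. We show that $W^+$ is closed under eager steps. Take such
a pair of nodes, let $e$ be enabled at $(F,\eta)$, and put
\[
Y=\delta(F,e),\qquad \eta'=\eta\cup(\Sigma_o\setminus\Lambda(Y)).
\]

\textsl{Case 1}: $e\notin\gamma$. Since $E=U_\gamma(E)$, we have
$Y\subseteq E$. Also $\eta'\supseteq\gamma$, and hence
$U_{\eta'}(Y)\subseteq U_\gamma(E)=E$. So $(E,\gamma)$ itself shows that
$(U_{\eta'}(Y),\eta')\in W^+$.

\textsl{Case 2}: $e\in\gamma$. Then $Z=\delta(E,e)\supseteq Y$ is nonempty, so
$W$ contains an $e$-successor $(U_{\gamma'}(Z),\gamma')$ of $(E,\gamma)$. By
\eqref{eq:succ} and $\Lambda(Y)\subseteq\Lambda(Z)$,
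\[
\gamma'\subseteq\gamma\cup(\Sigma_o\setminus\Lambda(Z))\subseteq\eta'.
\]
Hence $U_{\eta'}(Y)\subseteq U_{\gamma'}(Z)$, and again
$(U_{\eta'}(Y),\eta')\in W^+$.

Thus $W^+$ is invariant, so $W^+=W$. This proves 1) and the ``only if'' part
of 2). Conversely, if the nodes reachable from a node by eager steps are all
safe, then they form an invariant set and lie in $W$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lang}}

\begin{proof}
1) An SAP satisfying F2 is contained in $\Delta$ exactly when
$E(\alpha)\times\omega(\alpha)\subseteq\Delta$ for all its observations. By
Lemma~\ref{lem:node}, the nodes of any valid SAP contained in $\Delta$ form an
invariant set, and therefore lie in $W_\Delta$. Applying this to $\Delta$
itself shows that $W_\Delta$ contains an initial node. So the algorithm is
well defined. By \eqref{eq:est} and induction, its automaton is at the node
$\nu(\alpha)$ of $\Omega^*$ after reading $\alpha$. Lemma~\ref{lem:node} shows
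that $\Omega^*$ is valid, and clearly $\Omega^*\subseteq\Delta$.

Suppose that $\Omega'\subsetneq\Omega^*$ is valid. Its nodes also lie in
$W_\Delta$. Let $s$ be a shortest string with $\Omega'(s)\ne\Omega^*(s)$. The
two SAPs agree on the proper prefixes of $s$, so they give $s$ the same
observation $\alpha$. Each proper prefix of $\alpha$ is the observation, under
both SAPs, of a proper prefix of $s$. Hence the two rules agree on the proper
prefixes of $\alpha$, and by \eqref{eq:est} so do the nodes. The two nodes at
$\alpha$ are thus either both initial or both $e$-successors of one node.
Since $\Omega'(s)\subsetneq\Omega^*(s)$, this contradicts the choice in
Line~2 or Line~3.

There are at most $2^{|Q|+|\Sigma_o|}$ nodes. Start with the safe nodes that
satisfy $E\times\gamma\subseteq\Delta$, and repeatedly delete any node that
has no remaining successor for some enabled event. This yields $W_\Delta$.
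The deletions and the choices take $2^{O(|Q|+|\Sigma|)}$ operations.

2) Nodes have polynomial size, and safety and eager successors are computable
in polynomial time. By Lemma~\ref{lem:eager}, nonmembership in $W$ can be
verified in nondeterministic polynomial space, by guessing the events of an
eager path to an unsafe node. Nondeterministic polynomial space equals PSPACE
\cite{Sav70}, so membership in $W$ is decidable in polynomial space.

To update a node of $W$ on an event $e$, start from its eager $e$-successor,
which lies in $W$ by Lemma~\ref{lem:eager}. Go once through the sensors
outside $\Lambda(Z)$ in a fixed order. Remove a sensor whenever the resulting
successor is still in $W$. For the initial node, start from the command
$\Sigma_o$ and go through all sensors.

By Lemma~\ref{lem:eager}, the commands $\gamma'$ with
$(U_{\gamma'}(Z),\gamma')\in W$ form an upward closed family; for the initial
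node, take $Z=\{q_0\}$. A sensor that could not be removed in its turn
therefore cannot be omitted from any smaller command. So the result is
minimal, as Algorithm~\ref{alg:lang} requires. At most $|\Sigma_o|$ membership
tests are used.

3) Here no sensor is locked, so every eager successor has command $\Sigma_o$.
Consider the graph on $Q\times Q$ in which an event of $\Sigma_o$ moves both
components and an event of $\Sigma_{uo}$ moves one. By
Lemma~\ref{lem:eager}, a safe node $(E,\gamma)$ is in $W$ exactly when, for
each $e\in\gamma$, no pair of $B$ is reachable in this graph from
$\delta(E,e)\times\delta(E,e)$. This test takes polynomial time.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gadget}}

\begin{proof}
A short string cannot use a transition of time $N_o+N_c+1$. The string $cz$
is short at each $p\in J$: either one of the bounds is at least $2$, or both
equal $1$. Hence
\[
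\Lambda(p)=\{c,z\}\ \ (p\in J),\qquad\Lambda(k_1)=\Lambda(f_1)=\{z\},
\]
and no sensor is locked at any other state.

We have $\hat x\in R(q)$ exactly when $q$ is on the tail of $x$. An estimate
contains a state of that tail exactly when it contains $x$. So a node
$\nu(\alpha)$ is safe if and only if its estimate contains neither two of
$n_0,n_1,n_2$ nor both of $f_1,f_2$.

Let $\omega$ be the rule of a valid SAP. We claim that
\begin{equation}\label{eq:on}
\Pi\cup\{c\}\subseteq\omega(w)\quad\text{for all }w\in\Pi^*.
\end{equation}
Suppose this holds for the proper prefixes of $w$. Then $\tau w$ has
observation $w$, so $n_i\in E(w)$ for $i=|w|\bmod2$. If an event of
$\Pi\cup\{c\}$ were missing from $\omega(w)$, then $E(w)$ would also contain
$n_{1-i}$ or $n_2$. This proves \eqref{eq:on} by induction.

Now take any rule that satisfies \eqref{eq:on}. The estimate $E(w)$ consists
of $A(w)$, the tail of $n_{|w|\bmod2}$, and, if $w=\varepsilon$, the state
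$q_0$. So $\nu(w)$ is safe. No $\lambda$-transition enters $J$, so
$\delta(E(w),a)\cap J=A(wa)\cap J$ for $a\in\Pi$. The set $\delta(E(w),c)$
consists of $n_2$, of $k_1$ if $A(w)$ meets $J\setminus\{f\}$, and of $f_1$ if
$f\in A(w)$. The only observations besides the words $w$ and $wc$ have the
form $wcz$. Their nodes are safe, and no sensor is locked when they are
reached. By Lemma~\ref{lem:node}, the rule is valid if and only if, for all
$w\in\Pi^*$ and $a\in\Pi$,
\begin{itemize}
\item[(i)] $z\in\omega(w)\Leftrightarrow z\in\omega(wa)$, if
$A(wa)\cap J\ne\emptyset$;
\item[(ii)] $z\in\omega(w)\Leftrightarrow z\in\omega(wc)$, if
$A(w)\cap J\ne\emptyset$;
\item[(iii)] $z\in\omega(wc)$, if $f\in A(w)$.
\end{itemize}
Both $\omega^*$ and the rule of $\Dall$ satisfy \eqref{eq:on} and
(i)--(iii), so both are valid.

Let $\omega$ be any valid rule. By (iii) and (ii), $z\in\omega(w)$ whenever
$f\in A(w)$. By (i), this extends to all $w\in S$. Using (ii) again, we get
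$\omega^*(\alpha)\subseteq\omega(\alpha)$ for all
$\alpha\in\Pi^*\cup\Pi^*c$.

It remains to compare the two SAPs on a string $s$ of the plant. If $z$ does
not occur in $s$, then by \eqref{eq:on} both give $s$ the same observation in
$\Pi^*\cup\Pi^*c$, and the inclusion follows. If $z$ occurs in $s$, then the
observation of $s$ under $\omega^*$ is either $wcz$, or $wc$ with
$z\notin\omega^*(wc)$. In both cases the command of $\omega^*$ is empty.
Hence $\omega^*$ defines the least valid SAP.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

\begin{proof}
1) We use the classical local check of a computation \cite{MS72}. By padding,
some PSPACE-complete language is decided by a fixed deterministic one-tape
machine that, on an input of length $\ell-1$, stays within $\ell$ cells.
Encode a configuration by $\ell$ symbols, with the control state attached to
the scanned cell. Let halting configurations repeat forever. We may assume
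that a fixed symbol $\top$ occurs in a configuration exactly when it is
accepting. Let $\Pi$ consist of the configuration symbols and a separator
$\#$.

Write the computation as
\[
w_1w_2\cdots=\#\,C_0\,\#\,C_1\,\#\cdots,
\]
and put $m=\ell+2$. The new content of a cell is determined by the old
contents of that cell and its two neighbors. So there is a fixed map
$\varphi:\Pi^3\to\Pi$, with $\varphi(\cdot,\#,\cdot)=\#$, such that
\[
w_i=\varphi(w_{i-m},w_{i-m+1},w_{i-m+2})\quad\text{for all }i>m.
\]
The machine accepts exactly when $w_i=\top$ for some $i>m$.

Let $A$ have the states $p_0$, $k$, $f$, the states $r_\beta$ for
$\beta\in\Pi^*$ with $|\beta|\le2$, and the states $(b,j)$ for $b\in\Pi$ and
$3\le j\le m$. Put $J=\{k,f\}$. For all $a,a',a''\in\Pi$, the transitions are
\begin{gather*}
p_0\xrightarrow{a}p_0,\qquad
p_0\xrightarrow{\lambda}r_\varepsilon\xrightarrow{a}r_a\xrightarrow{a'}r_{aa'},\\
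r_{aa'}\xrightarrow{a''}(\varphi(a,a',a''),3),\\
(b,j)\xrightarrow{a}(b,j+1)\quad(j<m),\\
(\top,m)\xrightarrow{\top}f,\qquad(b,m)\xrightarrow{b}k\quad(b\ne\top).
\end{gather*}
The plant $G_A$ has $O(m)$ states and depends only on $m$. The set
$A(a_1\cdots a_i)$ meets $J$ if and only if
\[
i>m\quad\text{and}\quad a_i=\varphi(a_{i-m},a_{i-m+1},a_{i-m+2}).
\]
It contains $f$ if and only if, in addition, $a_i=\top$.

Let $x=\#C_0\#=w_1\cdots w_m$. In the relation that generates $\sim$, the word
$x$ is not joined to its prefix of length $m-1$. For $i\ge m$, the word
$w_1\cdots w_i$ is joined to exactly one extension by a letter, namely
$w_1\cdots w_{i+1}$. Thus the class of $x$ is $\{w_1\cdots w_i:i\ge m\}$, and
$x\in S$ if and only if the machine accepts. The string $\tau x$ has
observation $x$. By Lemma~\ref{lem:gadget}, $z\in\Omega_m(\tau x)$ if and only
if the machine accepts, which proves hardness. Since $\Omega_m$ is the only
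solution of Problem~\ref{pb:lang}, membership in PSPACE follows from
Theorem~\ref{th:lang}.

2) Take $\Pi=\{0,1\}$ and the usual automaton that tests the $m$th letter
from the end. It has self-loops $0,1$ at $p_0$, and
\[
p_0\xrightarrow{\lambda}r_0\xrightarrow{1}r_1\xrightarrow{0,1}r_2
\xrightarrow{0,1}\cdots\xrightarrow{0,1}r_m .
\]
Put $f=r_m$ and $J=\{f\}$. Then $G_A$ has $m+8+5N_o$ states and the sensors
$0,1,c,z$. By Lemma~\ref{lem:gadget}, $z\in\omega^*(wc)$ if and only if
$f\in A(w)$, that is, the $m$th letter of $w$ from the end is $1$.

If two words of length $m$ differ in position $i$, then appending $0^{i-1}c$
gives two observations with different commands. So the $2^m$ words of length
$m$ lead to distinct states in any automaton implementing $\Omega_m$.

Each word $0^i$ is alone in its class, and $f\notin A(0^i)$. Hence $\Omega_m$
never activates $z$ along the trajectory $\tau000\cdots$. On the other hand,
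let $\Delta$ be a valid transition-based SAP with rule $\omega$. Since
$1^m\in S$, we have $z\in\omega(1^m)$. For every $w\in\Pi^*$, the string
$\lambda w$ ends in $p_0$ and has observation $w$, so $\omega(w)$ is the
command of $\Delta$ at $p_0$. Therefore $z\in\omega(w)$ for all $w\in\Pi^*$,
and $\Delta$ keeps $z$ active along the same trajectory.
\end{proof}

\subsection{Proof of Theorem \ref{th:dec}}

\begin{proof}
By Lemma~\ref{lem:mono}, enlarging a delay feasible $\Omega_i$ can only shrink
each $D_i(s)$. So every vector that contains a valid vector satisfies $\Ts'$.

1) We first test whether a transition-based vector
$(\Delta_1,\dots,\Delta_r)$ satisfies $\Ts'$. It fails to do so exactly when
there are a string $s$ and, for each $i$, a prefix $u_i$ of $s$, a string
$u_i'$, and a state $x_i\in R_i(\delta(u_i'))$ such that
\begin{equation}\label{eq:viol}
\begin{gathered}
|s|-|u_i|\le N_{o,i},\qquad\theta_i(u_i)=\theta_i(u_i'),\\
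(\delta(s),x_1,\dots,x_r)\in\Ts'.
\end{gathered}
\end{equation}

Form a graph with vertices $(q,q_1,\dots,q_r,I)$, where
$I\subseteq\{1,\dots,r\}$ is the set of frozen components. The start vertex
is $(q_0,\dots,q_0,\emptyset)$. The edges are of three kinds, and each exists
only if the transitions it uses are defined.
\begin{itemize}
\item[(a)] Length $1$: move $q$ by an event $\sigma$. For every $i\notin I$
with $(q,\sigma)\in\Delta_i$, require $(q_i,\sigma)\in\Delta_i$ and move $q_i$
by $\sigma$ as well.
\item[(b)] Length $0$: for some $i\notin I$, move $q_i$ by an event $\sigma$
with $(q_i,\sigma)\notin\Delta_i$.
\item[(c)] Length $0$: add some $i\notin I$ to $I$.
\end{itemize}
A vertex is a \emph{target} if $I=\{1,\dots,r\}$ and
$\{q\}\times R_1(q_1)\times\cdots\times R_r(q_r)$ meets $\Ts'$. A path to a
target is \emph{admissible} if, after each edge of kind (c) for an agent $i$,
the remaining length is at most $N_{o,i}$.

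Along a path from the start vertex, the first component spells a string $s$
and component $i$ spells a string $u_i'$. If $u_i$ is the part of $s$ read
before $i$ is frozen, then $\theta_i(u_i)=\theta_i(u_i')$. Conversely, strings
with these equalities give a path, with the unobserved events of $u_i'$
inserted as edges of kind (b). Hence \eqref{eq:viol} has a solution exactly
when the start vertex has an admissible path to a target.

Let $d(v)$ be the least length of an admissible path from $v$ to a target.
Replacing a suffix of an admissible path by an admissible suffix that is no
longer preserves admissibility. Therefore $d$ is computed by Dijkstra's
algorithm run backward from the targets, where an edge of kind (c) for agent
$i$ into $v'$ is relaxed only if the final value $d(v')$ is at most $N_{o,i}$.
All lengths are $0$ or $1$, so this takes time linear in the size of the
graph. The targets are found by backward searches in one coordinate at a
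time, as in Appendix E. The whole test costs $2^{O(r)}|Q|^{r+1}|\Sigma|$
operations.

Now start with all sensors active, and go once through all $i$ and all
$x\in Q\times\Sigma_{o,i}$. Use $\cl_i$ to compute the greatest delay feasible
subpolicy of the current $\Delta_i$ that omits $x$. Accept this replacement
if the new vector passes the test. There are at most $r|Q||\Sigma|$ trials,
which gives the stated cost, and the final vector is valid.

Suppose that a strictly smaller transition-based vector is valid, and that
its $i$th component omits a pair $x$ of the final $\Delta_i$. By
Proposition~\ref{pr:cl}, the vector tested in the trial of $(i,x)$ contains
this smaller vector. It therefore satisfied $\Ts'$, and $x$ was removed, a
contradiction.

2) Start with all sensors active, and process $i=1,\dots,r$ in turn. We
maintain that the current vector is valid and has finite memory. For
$j\ne i$,
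\[
D_j(s)=\bigcup_{0\le l\le N_{o,j}}\ \bigcup_{q\in E_j(\theta_j(s_{-l}))}R_j(q).
\]
By \eqref{eq:est}, a finite deterministic automaton that reads $s$ can output
$D_j(s)$. It stores the memory state of $\Omega_j$ and the last $N_{o,j}+1$
estimates. Let $G'$ be the accessible product of $G$ with these automata. It
has the same language and times as $G$, and hence the same runs and the same
delay feasible SAPs.

Define a specification on $G'$ as follows. It contains $(y,y')$ if some
$(q,q_1,\dots,q_r)\in\Ts'$ has $q$ equal to the plant state of $y$, $q_i$
equal to the plant state of $y'$, and each other $q_j$ in the set $D_j$ output
at $y$. With the other agents fixed, the vector satisfies $\Ts'$ exactly when
$\Omega_i$ satisfies this specification on $G'$. Agent $i$ currently activates
all its sensors, so Theorem~\ref{th:lang} applies. Replace $\Omega_i$ by the
finite-memory solution $\Omega_i^*$ that it provides.

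Finally, suppose that a valid vector $(\Omega_1',\dots,\Omega_r')$ is
contained in the result, with $\Omega_i'\subsetneq\Omega_i^*$ for some $i$.
Combine $\Omega_i'$ with the SAPs that the other agents had when $i$ was
processed. This vector contains $(\Omega_1',\dots,\Omega_r')$ and has delay
feasible components, so it is valid. That contradicts the minimality of
$\Omega_i^*$ for $G'$.
\end{proof}

\end{document}
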